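# On the Cost of Infinite Swapping: Nearly Linear Time for All Totally Positive Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinite swapping is the limit of parallel tempering in which the assignment of $K$ particles to $K$ temperatures is always in equilibrium. Its weights are sums over $K!$ permutations, and so it has been regarded as infeasible for large $K$. We show that the equilibrium assignment can be drawn, to within $\varepsilon$ in total variation, in $K\,\mathrm{polylog}(K/\varepsilon)$ operations. The bound is uniform in the temperatures, the potential and the dimension. The only property used is that sorting two particles by energy never lowers the weight. The result therefore holds for every matrix that is totally positive of order two, with zeros allowed, and the algorithm reads only a vanishing fraction of the entries. The main tool is a coupling of random matchings along a loop-erased alternating path, which total positivity forces to be short.

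## 1. Introduction

Monte Carlo averages for a Gibbs measure converge slowly when the potential $V$ has several deep wells. Parallel tempering addresses this by running copies of the system at temperatures $\tau_1<\cdots<\tau_K$ and exchanging them from time to time. Dupuis, Liu, Plattner and Doll [9] showed that in continuous time the large deviation rate of the empirical measure increases with the frequency of exchanges. They also constructed the limiting process, called infinite swapping.

With two temperatures the limit is easy to simulate, since one only has to compare the two ways of assigning the particles. With $K$ particles at $y_1,\dots,y_K$, temperature $\tau_i$ is given to particle $\sigma(i)$, where the permutation $\sigma$ has probability proportional to
$$\prod_{i=1}^K e^{-V(y_{\sigma(i)})/\tau_i}.\tag{1.1}$$
The normalization has $K!$ terms. For this reason [9] replaces the full model by partial ones, in which only small groups of temperatures equilibrate. Later implementations use a large but finite number of exchanges [6, 18]. Roet, Zhang and van Erp [16] write the weights as ratios of permanents, at a cost of order $K^22^K$, and solve the case of nested zero-one weights explicitly.

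A polynomial cost follows from the work of Jerrum, Sinclair and Vigoda [14], and permanents of nonnegative matrices can now be approximated in time $\widetilde O(K^3)$ [4]. This is far more than the $K$ operations needed for a sweep of ordinary exchanges. No method that reads all the weights can do better than $K^2$.

The weights (1.1) have a special property, however. When the particles are listed by energy, they form a matrix whose $2\times2$ minors are nonnegative. Several families with this property have been studied. The zero-one case gives the monotone graphs of Diaconis, Graham and Holmes [8], on which random transpositions mix in polynomial time [10]. For the weights $e^{-\beta(i-j)^2}$, Zhong [19] proved that a hit and run chain mixes in $O(\log K)$ steps when $\beta K^2$ is a small constant. For fixed $\beta$, such models can be treated by truncation to a band [2].

This paper has two aims. The first is to show that the sign condition alone permits sampling in nearly linear time. Up to logarithmic factors, full infinite swapping then costs no more than one sweep of exchanges. The second is to identify the reason, which is that exchanging one particle for another of similar energy changes the equilibrium assignment in only a few places.

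Several of our tools have a history. Switching two matchings along an alternating path is classical [13]. Loop erasure is due to Lawler [15], and we describe it with stacks as in [17]. Tail bounds by uncrossing were used for band permutations by Fyodorov and Muirhead [12]. Our freezing step is an auxiliary variable method [11] close to the field dynamics of [3], and its analysis follows the idea of coupling independence [5]. The separate treatment of large and small parts of a contingency table appears in [7].

The paper is arranged as follows. Section 2 states the result. Section 3 reduces the problem to a band and divides the band into cells. Section 4 treats weights that are constant on cells, for which two sweeps of partial infinite swapping suffice. Section 5 gives the algorithm for general weights. An appendix proves the coupling theorem and a lemma on contingency tables.

## 2. Models with multiple temperatures

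### 2.1. Model setup

A nonnegative matrix $A$ is *totally positive of order two* (TP2) if
$$A(i,j)A(i',j')\ge A(i,j')A(i',j)\qquad(i<i',\ j<j').\tag{2.1}$$
If $A$ is $K\times K$ and has positive permanent, define
$$\mu_A(\sigma)=\frac1{\operatorname{per}A}\prod_iA(i,\sigma(i)).$$

Suppose the $i$-th ensemble has density proportional to $h(y)\varphi_i(V(y))$. Label the particles so that $V(y_1)\le\cdots\le V(y_K)$, and put $A(i,j)=\varphi_i(V(y_j))$. A step of the discrete time infinite swapping chain of [9] draws $\sigma$ from $\mu_A$. It then moves each particle $\sigma(i)$ with the kernel of ensemble $i$.

**Example 2.1.** The matrix is TP2 in each of the following cases.

- Boltzmann weights $\varphi_i(v)=e^{-v/\tau_i}$, for any nondecreasing temperatures.
- Umbrella weights $\varphi_i(v)=e^{-u(v-c_i)}$, with $u$ convex and $c_i$ nondecreasing. These include the Mallows weights $e^{-\beta|i-j|^p}$ for all $p\ge1$ and $\beta\ge0$.
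- Hard windows $\varphi_i=1_{[a_i,b_i]}$, with $a_i$ and $b_i$ nondecreasing. These give the uniform law on perfect matchings of a monotone graph.

### 2.2. The cost of full infinite swapping

An *operation* is the evaluation of one entry of $A$, the generation of one uniform random variable, or one elementary operation on real numbers (arithmetic, comparison, integer part, exponential or logarithm).

**Theorem 2.2.** *There are an absolute constant $C$ and a randomized algorithm with the following property. Let $A$ be any $K\times K$ TP2 matrix with positive permanent, and let $0<\varepsilon\le1/2$. The algorithm uses at most*
$$CK\log^C(K/\varepsilon)$$
*operations, and returns a permutation whose law is within $\varepsilon$ of $\mu_A$ in total variation.*

Writing the output takes $K$ operations, so the bound is optimal up to the logarithmic factor.

**Corollary 2.3.** *For TP2 ensembles one can generate a process which, with probability at least $1-\varepsilon$, agrees at all times with the full infinite swapping chain and its assignments. Apart from the moves of the particles and the evaluation of their energies, step $n$ costs $K\,\mathrm{polylog}(Kn/\varepsilon)$ operations.*

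*Proof.* At step $n$, sort the energies and apply Theorem 2.2 with accuracy $\varepsilon/(2n^2)$. Couple the steps maximally and sum the errors. ∎

**Remark 2.4.** The weighted empirical measure of [9] is the conditional mean of the sampled one, and the coefficients $\rho_{ij}$ of the diffusion model are marginals of $\mu_A$. Both can be estimated by repeated draws. We do not evaluate them exactly. The constant $C$ given by our proof is large, and we make no claim that the algorithm is competitive at the values of $K$ now in use.

From now on $K\ge2$ and $L=\lceil\log_2(K/\varepsilon)\rceil$. The letter $C$ denotes absolute constants, and $\mathrm{poly}$ denotes fixed polynomials. A probability is *negligible* if, for any prescribed $c$, the constants in our parameters can be chosen to make it at most $2^{-cL}$. A sum of $\mathrm{poly}(K,L)$ negligible terms is negligible.

## 3. Reduction to a band

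### 3.1. Uncrossing

We identify a permutation with its set of edges $(i,\sigma(i))$. Edges $(i,j)$ and $(i',j')$ *cross* if $i<i'$ and $j>j'$. *Uncrossing* replaces them by $(i,j')$ and $(i',j)$, and by (2.1) it does not lower the weight. Hence a square TP2 matrix with positive permanent has a positive diagonal.

Scaling rows and columns does not change $\mu_A$. In $O(K)$ operations we find a scaling $B$ of $A$ with $B(i,i)=1$ and $B(i,i+1),B(i+1,i)\le1$. This is possible because the product of the last two entries is at most one.

For $k$ between $i$ and $j$, (2.1) gives $B(i,j)\le B(i,k)B(k,j)$. Thus $D=-\log B$ is nonnegative, and it does not increase when either index moves toward the other.

In particular, if two crossing entries are positive, so is the whole rectangle that they span. Uncrossing multiplies the weight by the cross ratio of the corners of that rectangle. By (2.1), the cross ratio of a subrectangle is no larger.

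**Lemma 3.1.** *Let $\sigma$ consist of a fixed set of edges $F$ and a matching of the remaining rows and columns drawn from TP2 weights. Let $i<j$ and $(i,j)\notin F$. If $f<j-i$ edges of $F$ have row $>i$ and column $<j$, then*
$$P\{\sigma(i)=j\}\le\frac1{j-i-f}.$$

*Proof.* If $\sigma(i)=j$, then at least $j-i$ edges have row $>i$ and column $<j$. At least $j-i-f$ of them lie outside $F$. Uncrossing $(i,j)$ with any of these gives a permutation of no smaller weight, from which both $\sigma$ and the chosen edge can be recovered. ∎

For an interval $a$ of rows of a matrix $M$, write $M_a(j)=\min_{i\in a}M(i,j)$.

**Lemma 3.2.** *If $M$ is TP2, $a$ precedes $a'$, and $j<j'$, then $M_a(j)M_{a'}(j')\ge M_a(j')M_{a'}(j)$.*

*Proof.* Apply (2.1) to the two rows that attain the minima on the left. ∎

We will twice use the following observation about a function $p$ with values in $[0,1]$. If
$$p(s+\Delta)\le g+c\,[p(s)-p(s+\Delta)]\qquad(s\ge s_0),\tag{3.1}$$
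then $p(s+\Delta)-g\le\frac c{c+1}(p(s)-g)$. Hence $p(s_0+n\Delta)\le g+e^{-n/(c+1)}$.

### 3.2. The band

Let $R=CL$. Going from left to right, divide $\{1,\dots,K\}$ into maximal intervals $[p,q]$ with $D(p,q)+D(q,p)\le R$. These are the *blocks*. The square on a block together with the next index has cross ratio greater than $e^R$.

**Lemma 3.3.** *There is $m_0=O(L^2)$ such that, except with negligible $\mu_A$-probability, every edge $(i,j)$ joins blocks at distance at most $m_0$ and satisfies $D(i,j)\le R':=(2m_0+1)R$.*

*Proof.* Let $\mathcal U$ be the event that no uncrossing gains a factor greater than $e^R$. A permutation results from at most $K^2$ uncrossings, so $\mu_A(\mathcal U^c)\le K^2e^{-R}$.

Fix a row $i$ in block $k_0$, and let $p(k)$ be the probability that $\sigma(i)$ lies beyond block $k$. Let $k\ge k_0$. Suppose that $\sigma\in\mathcal U$ and that $\sigma(i)$ lies beyond block $k+L+1$.

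Let $h_u$ count the edges from rows in blocks $\le u$ to columns in blocks $>u$. The same number of edges go in the opposite direction. Since $1\le h_u\le K$ for $k<u\le k+L+1$, some $u\in(k,k+L]$ has $h_{u+1}\le2h_u$. Take the first such $u$.

Each of the $h_u$ opposite edges $(i',j')$ crosses $(i,\sigma(i))$. The rectangle that they span cannot contain the square on a block and its next index. Hence $j'$ is in block $u$ and $i'$ is in block $u+1$.

Divide the mass of $\sigma$ equally among these $h_u$ uncrossings. An image $\tilde\sigma$ has $\tilde\sigma(i)$ in block $u$, and has the same value of $h_{u+1}$. It determines $\sigma$ up to the choice of one of the edges counted by $h_{u+1}$. It therefore receives mass at most $2\mu_A(\tilde\sigma)$. This proves (3.1) with $\Delta=L+1$, $c=2$ and $g=\mu_A(\mathcal U^c)$. Edges going to the left are treated symmetrically, and the first assertion follows.

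Now let $(i,j)$ be an edge of $\sigma\in\mathcal U$, and let $i\le p\le t<j$. Some edge has row $>t$ and column $\le t$. So $[p,t+1]\times[t,j]$ has cross ratio at most $e^R$, which gives
$$D(p,j)\le D(p,t)+D(t+1,j)+R.$$
Apply this with $t$ running through the ends of the blocks between $i$ and $j$. ∎

The *band* is the set of pairs that satisfy both conditions of Lemma 3.3. It contains the square on each block, and it is closed under moving either index toward the other. The columns of row $i$ in the band form an interval $[l(i),r(i)]$. Both ends are nondecreasing in $i$ and can be found by bisection.

Let $W$ equal $B$ on the band and zero elsewhere. Then $W$ is TP2, and it suffices to sample from $\mu_W$.

### 3.3. Cells

We consider partitions of $\{1,\dots,K\}$ into intervals, called *cells*, that refine the blocks. The same partition is used for rows and columns. The entries may drop to zero abruptly at the boundary of the band, so they cannot be made nearly constant on every product of cells. The next lemma confines the exceptions to a thin layer.

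**Lemma 3.4.** *Let $\mathcal P$ have at most $m$ cells in each block, and let $0<\delta\le1/10$. In $K\,\mathrm{poly}(L)$ operations one can find a refinement $\mathcal P'$ with $\mathrm{poly}(m,L,1/\delta)$ cells in each block, and a division of the band into interior and boundary pairs, with the following properties.*

*(a) If a product of two $\mathcal P'$-cells contains an interior pair, then all its pairs are interior, and $D$ varies by at most $\delta$ on it. A product of two $\mathcal P$-cells that lies in the band has only interior pairs.*

*(b) Let $(i,j)$ be a boundary pair with $j>i$. The $\mathcal P$-cell of $j$ contains $r(i)$ but not $i$. Let $s\le r(i)-i$ be the number of its columns up to $r(i)$. Then $s\ge1/\delta$, the column $j$ is among the last $\delta s$ of these columns, and the $\mathcal P'$-cell of $j$ has at most $\delta s$ elements. The same holds with the order reversed, and with rows and columns interchanged.*

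*Proof.* We cut in three stages.

First, cut each $\mathcal P$-cell at distances $t_k$ from both ends, where $t_0=0$ and $t_{k+1}=t_k+\max(1,\lfloor\delta t_k\rfloor)$. This gives $O(L/\delta)$ pieces. A piece with more than one element has size at most $\delta$ times the number of elements of the cell on either side of it.

Second, cut so that on each new piece the functions $l$ and $r$, and their two analogues for columns, each take values in a single first stage piece. These functions are monotone and move an index by at most $m_0$ blocks, so the number of cuts is as claimed. Call a pair interior if its product of second stage pieces lies in the band.

Let $(i,j)\in S\times T$ be a boundary pair with $j>i$, where $S$ and $T$ are second stage pieces. Then $r(\min S)<\max T$ and $\min T\le r(i)$. The values $r(\min S)$ and $r(i)$ lie in one first stage piece. That piece must therefore contain $T$ and have more than one element. It lies beyond the block of $i$, because the square on that block is in the band. This gives (b).

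Third, for each second stage piece $S$ put $j^-=l(\max S)$ and $j^+=r(\min S)$. The functions $D(\cdot,j^\pm)$ are monotone on $S$ with values in $[0,R']$. Cut $S$ into $O(R'/\delta)$ parts on which both vary by at most $\delta/2$. For $i<i'$, the difference $D(i,j)-D(i',j)$ is monotone in $j$ by (2.1). If $i$ and $i'$ are in one part, it is thus at most $\delta/2$ in absolute value throughout $[j^-,j^+]$. Making the corresponding cuts for columns gives (a). ∎

## 4. Partial infinite swapping for piecewise constant weights

### 4.1. The effect of exchanging one particle

Let $M$ be a TP2 matrix with $n\le K$ rows and $n+1$ columns, and fix distinct columns $j_0,j_1$. Let $\mu^0$ be the law of the matchings that omit $j_1$, and $\mu^1$ the law of those that omit $j_0$. We assume that both exist.

Divide the rows into consecutive cells, some of which may be empty. A pair $(i,j)$ with $i$ in cell $a$ is *flat* if $M(i,j)\le2M_a(j)$. Fix an integer $\ell=CL$.

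**Theorem 4.1.** *Assume the following, for some integer $m\ge1$ and some cell $a_0$.*

*(C1) Rows with positive entries in a common column are at most $m$ cells apart. Rows with a positive entry in column $j_0$ or $j_1$ are within $m$ cells of $a_0$.*

*(C2) Under both laws, given the edges of any $\ell$ or fewer rows, the edge of any other row is flat with probability at least $9/10$.*

*Then $\mu^0$ and $\mu^1$ can be coupled so that, except with negligible probability, the two matchings differ in at most $\mathrm{poly}(m,L)$ rows, all within $\mathrm{poly}(m,L)$ cells of $a_0$.*

The bound does not depend on the sizes of the cells, nor on how weakly they communicate. This theorem and the following lemma are proved in the appendix.

**Lemma 4.2.** *Let $M$ be a nonnegative $n\times n$ matrix with positive permanent, $n\le K$. Suppose that rows and columns each come in at most $T$ given types, and that entries depend only on types. Then $\mu_M$ can be sampled with negligible error in $n\,\mathrm{poly}(T,L)$ operations.*

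### 4.2. Two sweeps suffice

Given a partition, let $W_0$ be obtained by replacing $W$ by its minimum on each product of cells. Lemma 3.2, applied to rows and then to columns, shows that $W_0$ is TP2.

**Proposition 4.3.** *Suppose that the partition has $\mathrm{poly}(L)$ cells in each block. For every square submatrix $M$ of $W_0$ with positive permanent, $\mu_M$ can be sampled with negligible error in $K\,\mathrm{poly}(L)$ operations.*

*Proof.* Number the rows and columns of $M$ consecutively. Rows that share a positive column are at most $m=\mathrm{poly}(L)$ cells apart, and every pair is flat.

We use two interwoven groupings, as proposed in [9]. Divide the row cells into consecutive groups of $2G$ cells, with $G=\mathrm{poly}(L)$. The second grouping is the first shifted by $G$ cells. A *sweep* resamples, independently in each group, the matching between its rows and the columns that they currently hold. By Lemma 4.2 a sweep costs $K\,\mathrm{poly}(L)$. Start from the identity, and perform one sweep with each grouping.

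Sweeps preserve $\mu_M$. We therefore compare with the same procedure started from $\sigma\sim\mu_M$.

Let a group of the first kind have rows $t+1,\dots,t'$, and let $j_{t+1}<\cdots<j_{t'}$ be the columns it holds under $\sigma$. By uncrossing, $M(i,j_i)>0$. If $j_i<i$, then counting shows that some row $\le t$ holds a column $\ge i$. That row has a positive entry in column $i$, by Section 3.1. So $i$ is within $m$ cells of the preceding group. Likewise, $j_i>i$ only if $i$ is within $m$ cells of the following group.

Replace the $j_i<i$ by $i$ one at a time, in decreasing order of $i$. Then replace the $j_i>i$, in increasing order of $i$. The list stays strictly increasing and always admits a matching of positive weight. Theorem 4.1 applies to each replacement. If $G$ is large enough, the two first sweeps can thus be coupled to agree within $m$ cells of the midpoint of every group, except with negligible probability.

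The set of columns held by the rows before a midpoint is determined by the edges that pass over it. The rows of these edges are within $m$ cells of the midpoint. Hence each group of the second kind holds the same columns in both copies, and the second sweeps can be made to coincide. ∎

## 5. Approximating general weights by piecewise constant weights

### 5.1. The algorithm

We apply Lemma 3.4 three times.

- Refine the blocks with parameter $\delta_0=1/(100\ell)$, to get the *coarse* cells.
- Refine the coarse cells with parameter $\delta$, to get the *medium* cells. The boundary pairs of this step are called *steep*.
- Refine the medium cells with parameter $\delta$, to get the *fine* cells. The boundary pairs of this step are called *special*.

Here $\delta=\theta^3\le\delta_0$, and $1/\theta$ is an integer of size $\mathrm{poly}(L)$ that will be chosen last. By Lemma 3.4(a), special pairs are steep.

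Let $W_0$ be the piecewise constant matrix for the fine cells. Then $W_0\le W$, and $W_0\ge e^{-\delta}W$ except at special pairs. For a set of disjoint edges $F$, let $\nu_F$ be the law of the permutation that contains $F$ and matches the remaining rows and columns according to $W_0$.

A row $i$ is *active* in $\sigma$ if its edge is steep and the medium cell of $\sigma(i)$ has $s_i\ge1/\delta$ columns in $[l(i),r(i)]$. These columns form the *segment* of $i$. By Lemma 3.4(b), a row with a special edge is active. Its special columns are among the $\delta s_i$ columns of the segment farthest from the diagonal.

**Algorithm 5.1.**

1. Set $F=\emptyset$.
2. Repeat the following $CL$ times.
   - (a) *Resample.* Draw $\sigma$ from $\nu_F$, using Proposition 4.3.
   - (b) *Scan.* Each active row in turn proposes a uniform column of its segment. If the edge holding that column is not steep, the two rows exchange columns with the Metropolis probability for $W$.
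   - (c) *Freeze.* Form a new set $F$ by including each edge $e$ of $\sigma$ independently with probability $1-W_0(e)/W(e)$.
3. Return a draw from $\nu_F$.

In the analysis we take the draws to be exact, which changes probabilities negligibly.

Steps (a) and (c) are the two conditional laws of the measure on pairs $F\subset\sigma$ with weight
$$\prod_{e\in F}(W-W_0)(e)\prod_{e\in\sigma\setminus F}W_0(e).$$
Its $\sigma$-marginal is $\mu_W$. During the scan no row changes its medium column cell, so each proposal is symmetric and the scan preserves $\mu_W$. Note also that a row with a steep edge can move only at its own turn.

The scan is needed because $W_0$ may vanish at a special pair. Without it, such an edge would stay frozen forever.

### 5.2. Sparse frozen sets

An *end segment* is an initial or final part of a medium cell that has at least $1/\delta$ columns. Call $F$ *sparse* if it is contained in a permutation of positive $W$-weight and the following hold.

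(S1) If $\lambda=r(i)-i\ge1/\delta_0$, then at most $\lambda/4$ edges of $F$ have row $>i$ and column $<r(i)$. The same holds with the order reversed.

(S2) An end segment with $s$ columns meets at most $\theta s$ special edges of $F$, and at most $\theta^2s$ other edges of $F$.

Subsets of sparse sets are sparse. Call $\sigma$ *typical* if each end segment with $s$ columns meets at most $2\theta s$ steep edges, of which at most $2\theta^2s$ are not special.

Let $(i,j)\notin F$, with $j>i$, be a boundary pair for any of the three refinements. Put $\lambda=r(i)-i$. Then $\lambda\ge100\ell$ and $j-i\ge0.9\lambda$. For sparse $F$, Lemma 3.1 gives
$$\nu_F\{\sigma(i)=j\mid\text{any }\lambda/10\text{ or fewer other edges}\}\le2/\lambda.\tag{5.1}$$
The same bound holds for $\mu_W$, and with the order reversed.

Write $d_H$ for the number of rows in which two permutations differ.

**Lemma 5.2.** *There is $\eta=\mathrm{poly}(L)$, not depending on $\theta$, such that for sparse $F$ and $F'$ the laws $\nu_F$ and $\nu_{F'}$ exist and can be coupled with $E\,d_H\le\eta|F\triangle F'|$.*

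*Proof.* Complete $F$ by the increasing matching of the remaining rows and columns. By uncrossing, this permutation lies in the band. If an added edge $(i,j)$ were special, then all of the at least $|j-i|$ edges that cross it from the side of the diagonal would belong to $F$. This contradicts (S1). So the added edges have positive $W_0$-weight, and $\nu_F$ exists.

Passing through $F\cap F'$, we may assume that $F'=F\cup\{(i_0,j_0)\}$. Condition $\nu_F$ on $\sigma(i_0)=j$. If $j=j_0$, the two laws coincide. Otherwise they are as in Theorem 4.1, which we apply to $W_0$ with the coarse cells.

Condition (C1) holds with $m=\mathrm{poly}(L)$, independently of $\theta$. Pairs that are interior for the coarse refinement are flat. By (5.1) and Lemma 3.4(b), a row uses a coarse boundary pair with conditional probability at most $4\delta_0$. This gives (C2). ∎

We will use the following form of Chernoff's bound. Suppose indicators are revealed in sequence, and their conditional probabilities are bounded by constants with sum at most $x/8$. Then the sum of the indicators exceeds $x$ with probability at most $e^{-x}$. We assume from now on that $1/\theta\ge CL$.

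**Lemma 5.3.** *If $F$ is sparse, a draw from $\nu_F$ is typical except with negligible probability. So is a draw from $\mu_W$.*

*Proof.* Reveal, one column at a time, the edges outside $F$ in an end segment with $s$ columns. Consider a column $j$ whose first row in the band is $j-\lambda'$.

By Lemma 3.4(b), at most $\delta\lambda'$ rows $i<j$ form a steep pair with $j$. Each has $r(i)-i\ge0.9\lambda'$, and the medium cell of $j$ has at most $\delta(r(i)-i)$ columns. Thus (5.1) applies. Counting also the rows $i>j$, the edge at $j$ is steep with conditional probability at most $6\delta$.

Hence there are at most $\theta^2s$ new steep edges, except with probability $e^{-\theta^2s}\le e^{-1/\theta}$. Now use (S2). ∎

**Lemma 5.4.** *Let $\beta=8\theta L$, and apply steps (b) and (c) to typical permutations $\sigma$ and $\sigma'$. The resulting sets $F$ and $F'$ are sparse except with negligible probability. They can be coupled so that*
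$$E|F\triangle F'|\le C\beta\,d_H(\sigma,\sigma')$$
*up to a negligible term.*

*Proof. Proposals.* Fix a medium cell. Its active rows with $S\le s_i<2S$ hold columns in two end segments of length at most $2S$. There are therefore at most $8\theta S$ of them. Summing over $S=2^k/\delta$ gives
$$\sum_{i\text{ active}}\frac1{s_i}\le\beta,\qquad\sum_{i\text{ active, not special}}\frac1{s_i}\le\theta\beta.\tag{5.2}$$

Except with negligible probability, each end segment with $s$ columns receives at most $8\beta s$ proposals. It then meets at most $9\beta s$ steep edges throughout the scan. We stop the analysis if this fails.

An edge that is not special becomes special with probability at most $\delta$. A special edge proposes a column outside the outermost $\delta s_i$ with probability at least $1-\delta$. Such a move does not lower the weight of that edge. It is blocked with probability at most $9\beta$, and otherwise it lowers the weight of the partner by a factor of at most $e^{\delta}$. Hence, given the past, any row ends with a special edge with probability at most $10\beta$.

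In step (c), edges that are not special are frozen independently, each with probability at most $\delta$.

*Condition (S1).* Let $t$ be the last column in the medium cell of $r(i)$. Either $t=r(i)$, or the pair $(i,r(i))$ is steep and $t-r(i)\le\delta\lambda$. The rows $>i$ holding columns $\le t$ number $t-i\le2\lambda$, and the scan does not change this set of rows. By Chernoff's bound, more than $\lambda/4$ of them are frozen only with negligible probability.

*Condition (S2).* The bound for edges that are not special is immediate from Chernoff's bound. A special edge in a given end segment arises in one of two ways.

It may have been there initially and failed to move. The conditional probabilities of these events sum to at most $20\theta\beta s$.

Otherwise its row proposed a column $j$ of the end segment that is special for that row. For fixed $j$, the rows that were not initially special contribute at most $\theta\beta$, by (5.2). An initially special row with $S\le s_i<2S$ can contribute only if it held a column within $2\delta S$ of $j$. There are at most $5\delta S$ such rows, so these contribute at most $5\delta L$ in all.

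The total is $O(\theta^2L)s\le\theta s/8$, and Chernoff's bound applies.

*Coupling.* Put $d=d_H(\sigma,\sigma')$. For rows on which $\sigma$ and $\sigma'$ agree, use the same proposals and acceptance variables. Let $X$ count those of them that propose a column held by different rows in the two copies. Only these $X$ turns, and the turns of the $d$ rows that differ initially, can create a disagreement. Each such turn affects at most four columns.

So the number $Y$ of columns that ever disagree is at most $5d+4X$. Applying (5.2) in each cell gives $EX\le\beta EY$. Therefore $EY\le10d$ and $EX\le10\beta d$.

Freeze common edges together. Edges that are not special contribute at most $2\delta EY$ to $E|F\triangle F'|$. A special edge that is present in only one copy belongs to one of the $d$ initial rows or one of the $X$ rows. These contribute at most $20\beta d+2EX$, up to a negligible term. ∎

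### 5.3. Proof of Theorem 2.2

Choose $1/\theta=\lceil CL(\eta+\ell)\rceil$, so that $\eta$ times the factor $C\beta$ of Lemma 5.4 is at most $1/2$. There is no circularity, since $\eta$ depends only on the coarse cells.

Run a second copy of the algorithm, started from the set $F'$ obtained by applying steps (b) and (c) to a draw from $\mu_W$. This copy is stationary, and its output has law $\mu_W$. By Lemmas 5.3 and 5.4, the frozen sets of both copies are sparse in every round, except with negligible probability.

By Lemmas 5.2 and 5.4, each round halves $E|F\triangle F'|$, up to a negligible term. Initially this quantity is at most $K$. After $CL$ rounds the frozen sets agree except with negligible probability, and then the outputs can be made to agree. Lemma 3.3 gives the required distance from $\mu_A$.

There are $\mathrm{poly}(L)$ fine cells in each block. By Proposition 4.3, each round costs $K\,\mathrm{poly}(L)$ operations. ∎

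## 6. Appendix

Sections 6.1 and 6.2 prove Theorem 4.1. Section 6.3 proves Lemma 4.2.

### 6.1. Construction of the coupling

#### 6.1.1. Pooling the rows

Draw $\sigma\sim\mu^0$ and $\tau\sim\mu^1$ independently. Color the edges of $\sigma$ red and direct them from rows to columns. Color the edges of $\tau$ blue and direct them from columns to rows. Column $j_1$ is then a source and $j_0$ is a sink. Every other vertex has one incoming and one outgoing edge.

Consider a row $i$ in cell $a$, with $\sigma(i)=j$ and $\tau(i)=j'$. Declare it *pooled* or *private*, independently of the other rows, with probabilities proportional to
$$\tfrac12M_a(j)M_a(j')\qquad\text{and}\qquad M(i,j)M(i,j')-\tfrac12M_a(j)M_a(j').\tag{6.1}$$
The first weight does not depend on $i$. The second is within a factor of two of $M(i,j)M(i,j')$. Both are symmetric in $j$ and $j'$.

Merge the $n_a$ pooled rows of cell $a$ into one vertex, the *hub* $a$. The resulting directed graph $S$, together with the set of pooled rows, is the *skeleton*. Let $\mathrm{wt}(S)$ be the product of the weights (6.1).

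The probability of $S$ is proportional to $\mathrm{wt}(S)\prod_a(n_a!)^2$. Given $S$, the pooled rows of each hub are assigned uniformly to its red edges, and independently to its blue edges.

A *link* is a directed path that runs from a hub or the source to a hub or the sink, with no hub in between. Cycles that contain no hub play no further role. Let $\mathcal G$ be the event that each link has fewer than $\ell$ private rows.

The probability of $\mathcal G^c$ is negligible. To see this, condition on $\tau$ and follow the edges of $\sigma\cup\tau$ forward from a given row. By (C2), the chance that a quarter of the first $\ell$ red edges fail to be flat is at most $e^{-\ell/C}$. For the blue edges, condition on $\sigma$ and go backward. Outside these events, any $\ell$ consecutive rows include $\ell/2$ whose edges are both flat. Each of those is pooled with probability at least $1/8$.

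#### 6.1.2. Counting trails

A *trail* is a directed walk that repeats no link. Let $H$ be a set of links between hubs. If each hub has as many incoming as outgoing links in $H$, let $o(H)$ be the number of ways to order the outgoing links at every hub. Otherwise let $o(H)=0$.

For a set of hubs $U=\{u_1,\dots,u_r\}$, put $o_U(H)=o(H)$ if $H$ avoids $U$, and $o_U(H)=0$ otherwise. Let $t_U(H)$ count the ways to arrange all of $H$ in $r$ closed trails, possibly empty, where the $k$-th is based at $u_k$ and avoids $u_1,\dots,u_{k-1}$.

Write $(f*g)(H)=\sum_{H'\subset H}f(H')g(H\setminus H')$. Then
$$o=t_U*o_U.\tag{6.2}$$
Indeed, given the orders, start at $u_1$ and always take the first unused link. The walk can get stuck only at $u_1$, and only once all links there are used. Repeat from $u_2,\dots,u_r$. The unused links inherit orders, and this correspondence is a bijection.

Since $o_U(\emptyset)=1$, equation (6.2) determines $t_U$ recursively. Hence $t_U$ does not depend on how $U$ is listed, and it is unchanged when all links are reversed. The same is true of
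$$N_U=t_U*o=t_U*t_U*o_U.$$
We call the triples $(T_1,T_2,O)$ counted by the last expression *arrangements*.

#### 6.1.3. The loop-erased path

Given $S$, order the outgoing links at each hub uniformly at random. Walk from the source to the sink, always taking the first unused link. Erase loops at hubs in the order in which they are formed, and call the resulting path $\gamma$. Let $U$ be its set of hubs, and let $H$ be the set of links outside $\gamma$.

The walk is recovered from $\gamma$ by inserting at each hub a closed trail that avoids the earlier hubs. The unused links may be ordered arbitrarily. So exactly $N_U(H)$ of the orders produce $\gamma$, and
$$P(S,\gamma)\ \propto\ \mathrm{wt}(S)\,N_U(H)\prod_an_a!.\tag{6.3}$$

Exchange the two colors along $\gamma$. This reverses $\gamma$ and leaves (6.3) unchanged. The new skeleton therefore has the law obtained by interchanging $\mu^0$ and $\mu^1$.

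Each hub of $\gamma$ loses one red edge and gains another. Give the new edge to the row that held the old one. The assignment of pooled rows remains uniform, so the new red matching $\sigma'$ has law $\mu^1$. It differs from $\sigma$ only in the private rows of $\gamma$ and in one row at each hub of $\gamma$. This is our coupling.

We record two consequences of Section 6.1.2. First, reversing all links of $H$ preserves (6.3).

Second, let $\phi$ be a part of $\gamma$ that runs from a hub to a hub. Let $U_0$ consist of the hubs of $\gamma$ outside $\phi$, either with or without the two ends of $\phi$. In the factor $t_U$, list $U_0$ first, and insert into $\phi$ the closed trails based at the remaining hubs. This gives
$$N_U(H)=\sum_\omega N_{U_0}\big((H\cup\phi)\setminus\omega\big).\tag{6.4}$$
The sum is over trails $\omega$ with loop erasure $\phi$ that do not meet $U_0$ between their ends.

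### 6.2. The path is short

Let $\chi$ be the largest cell that contains a row or hub of $\gamma$. On $\mathcal G$, each link spans at most $d=m\ell$ cells. Put $\Delta=3d(L+2)$. We will prove that for $s\ge a_0+2d$,
$$P\{\mathcal G,\ \chi>s+\Delta\}\le\mathrm{poly}(m,L)\,P\{s<\chi\le s+\Delta\}.\tag{6.5}$$

Suppose that the event on the left occurs. A *step* of $\gamma$ goes from a row or hub, through a column, to the next row or hub. For $1\le k\le L+1$ let $h_k=s+3kd$, and define two links of $\gamma$:

- $P_k$, from $a_k$ to $a_k'$, contains the first step from a cell $\le h_k$ to a cell $>h_k$;
- $Q_k$, from $b_k'$ to $b_k$, contains the last step in the opposite direction.

These links stay within $d$ cells of $h_k$, so their ends are hubs. The hubs $a_k,a_k',b_k',b_k$ are distinct and occur in this order. For $k\le L$, the link $Q_{k+1}$ lies between $a_k'$ and $b_k'$. No link of $\gamma$ joins $a_k'$ and $b_k'$.

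Let $n(u,v)$ be the number of links of $S$ that join $u$ and $v$ in either direction. For some $k\le L$, at least one of the following holds:
$$\text{(I)}\quad n(a_k',b_k')\ge n(b_{k+1}',b_{k+1}),\qquad\qquad\text{(II)}\quad n(a_k',b_k')\le2\,n(b_k',b_k).$$
Otherwise the numbers $n(b_k',b_k)$, which lie in $[1,K]$, would more than double $L$ times.

Fix $k$ and the hubs involved, for which there are $\mathrm{poly}(m,L)$ choices. Drop the index $k$, and write $c',c$ for $b_{k+1}',b_{k+1}$. Let $\phi$ be the part of $\gamma$ from $a'$ to $b'$.

#### 6.2.1. The case (I)

Here many links already join $a'$ and $b'$, and we use one of them in place of $\phi$. By reversing $H$ we may assume, at the cost of a factor of two, that at least half of these links are directed from $a'$ to $b'$.

Write $\gamma=\gamma_1\phi\gamma_2$, and fix $S,\gamma_1,\gamma_2$. Let $U_0$ be the set of hubs of $\gamma_1$ and $\gamma_2$, including $a'$ and $b'$. Let $H_0$ be the set of links outside $\gamma_1$ and $\gamma_2$.

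By (6.4), the sum of $N_U(H)$ over the relevant $\phi$ is at most $\sum_\omega N_{U_0}(H_0\setminus\omega)$. Here $\omega$ runs over the trails from $a'$ to $b'$ that avoid $U_0$ in between and contain a link joining $c'$ and $c$.

List $a'$ first in $U_0$. In an arrangement of $H_0\setminus\omega$, every link $e$ from $a'$ to $b'$ belongs to one of the two closed trails based at $a'$. These two trails are not required to avoid anything. Substituting $\omega$ for $e$ therefore gives an arrangement of $H_0\setminus\{e\}$.

Given $e$ and the new arrangement, there are at most $n(c',c)$ possibilities for $\omega$. This is because the direct passages from $a'$ to $b'$ in the two trails are disjoint, and $\omega$ contains a link joining $c'$ and $c$. Hence
$$\tfrac12\,n(a',b')\sum_\omega N_{U_0}(H_0\setminus\omega)\le n(c',c)\sum_eN_{U_0}(H_0\setminus\{e\}).$$

By (6.3), the terms on the right correspond to the paths $\gamma_1e\gamma_2$. These have $h<\chi\le h+2d$. By (I), this case therefore has probability at most $4P\{s<\chi\le s+\Delta\}$.

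#### 6.2.2. The case (II)

Here we create a shortcut by uncrossing. At the cost of a factor of two, assume that at least half of the links other than $Q$ that join $b'$ and $b$ are directed from $b'$ to $b$.

Write $\gamma=\gamma_1P\phi Q\gamma_2$. Let $f\to j\to f'$ and $g\to j'\to g'$ be the distinguished steps of $P$ and $Q$. Thus $f$ and $g'$ lie in cells $\le h$, while $g$ and $f'$ lie in cells $>h$.

If $j>j'$, uncross the two red edges of these steps. If $j<j'$, uncross the two blue edges. Either way we obtain steps from $f$ to $g'$ and from $g$ to $f'$. The new skeleton $\tilde S$ has links $\tilde P$ from $a$ to $b$ and $\tilde Q$ from $b'$ to $a'$. By Lemma 3.2 and (6.1),
$$\mathrm{wt}(S)\le4\,\mathrm{wt}(\tilde S).$$

The path $\tilde\gamma=\gamma_1\tilde P\gamma_2$ has $h-m<\chi\le h$. The triple $(\tilde S,\tilde\gamma,\tilde Q)$ determines $(S,\gamma_1,P,Q,\gamma_2)$ up to $2\ell^2$ choices, namely a color and a position in each new link.

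Let $U_0$ be the set of hubs of $\tilde\gamma$, and let $\tilde H$ be the set of links of $\tilde S$ outside $\tilde\gamma$. By (6.3) and (6.4), it suffices to prove
$$\sum_{\tilde Q}\sum_\omega N_{U_0}\big(\tilde H\setminus(\{\tilde Q\}\cup\omega)\big)\le16\,N_{U_0}(\tilde H).\tag{6.6}$$
Here $\tilde Q$ runs over the links from $b'$ to $a'$, and $\omega$ over the trails from $a'$ to $b'$ that avoid $U_0$ and $\tilde Q$.

Let $\tilde H$ have $x$ links from $b'$ to $a'$ and $y$ links from $b'$ to $b$. Our assumptions give
$$x\le2n(b',b)+1\le4(y+1).$$

Take an arrangement $(T_1,T_2,O)$ counted on the left of (6.6). By (6.2), $O$ is equivalent to a closed trail based at $b'$, together with orders on links that avoid $b'$. Append $\tilde Q\omega$ to that trail and mark $\tilde Q$. This is an injection into the arrangements of $\tilde H$ with a marked link from $b'$ to $a'$ in $O$. So the left side of (6.6) is at most $N_{U_0}(\tilde H)\,EZ$, where $Z$ counts such links in $O$ for a uniform arrangement of $\tilde H$.

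Since $b\in U_0$, all $y$ links from $b'$ to $b$ lie in $T_1$ or $T_2$. Interchanging $T_1$ and $T_2$ shows that
$$EZ\le2E\,[Z;\ T_2\text{ contains at least }y/2\text{ of them}].$$

This last event is determined by $T_1$. Given $T_1$, the pair $(T_2,O)$ corresponds by (6.2) to uniform orders on the remaining links. At $b'$, the links of $O$ come after all those of $T_2$. On the event in question, a given link from $b'$ to $a'$ is therefore in $O$ with probability at most $1/(y/2+1)$. Hence
$$EZ\le\frac{2x}{y/2+1}\le16,$$
which proves (6.6). This case has probability at most $256\,\ell^2P\{s<\chi\le s+\Delta\}$.

#### 6.2.3. Combining the cases

Summing over $k$ and the hubs proves (6.5). This is (3.1) for $p(s)=P\{\chi>s\}$, with $g=P(\mathcal G^c)$. Thus $\chi\le a_0+\mathrm{poly}(m,L)$ except with negligible probability. Reversing the order of rows and columns gives the same bound to the left of $a_0$.

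The path visits each hub at most once, and on $\mathcal G$ each link has fewer than $\ell$ private rows. So $\sigma$ and $\sigma'$ differ in at most $\mathrm{poly}(m,L)$ rows. This proves Theorem 4.1. ∎

### 6.3. Proof of Lemma 4.2

We use the sampling theorem of [14] in the following form. Suppose that a nonnegative $n\times n$ matrix has positive permanent, and that its positive entries are within a ratio $\Gamma$ of each other. Then its permutation law can be sampled to accuracy $\varepsilon'$ in time polynomial in $n$, $\log\Gamma$ and $\log(1/\varepsilon')$. We apply this only to matrices of size $\mathrm{poly}(T,L)$.

#### 6.3.1. Centering

Let $e$ range over the pairs of types with positive weight $a_e$, and let $N_e$ count the edges of type $e$. The table $N$ has fixed margins, and its probability is proportional to $\prod_ea_e^{N_e}/N_e!$. Given $N$, the permutation is uniform and is generated by shuffling.

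Finding a most likely table $N^*$ is a convex cost flow problem. It is solved by $n$ shortest path augmentations [1, Chapter 14]. The optimal potentials rescale the weights by row and column factors to numbers $\lambda_e>0$ with
$$N_e^*\le\lambda_e\le n_e:=N_e^*+1.$$
Thus $z=N-N^*$ is an integer table with zero margins, and its probability is proportional to
$$f(z)=\prod_ef_e(z_e),\qquad f_e(k)=\frac{\lambda_e^k\,N_e^*!}{(N_e^*+k)!},$$
where $f_e(k)=0$ for $k<-N^*_e$. We have $f(0)=1$ and
$$f_e(k)\le\prod_{0\le i<|k|}(1+i/n_e)^{-1}\le4\cdot2^{-|k|/\sqrt{n_e}}.$$

Let $\Lambda=CT^2L$, an integer. The sum of $f_e(k)$ over all $k$ is at most $16\sqrt{n_e}$. The sum over $|k|>\Lambda\sqrt{n_e}$ is at most $16\sqrt{n_e}\,2^{-\Lambda}$. Hence, except with negligible probability,
$$|z_e|\le\Lambda\sqrt{n_e}\quad\text{for all }e.\tag{6.7}$$
Likewise, entries with $\lambda_e<2^{-\Lambda}$ vanish except with negligible probability, and we delete them.

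Call $e$ *large* if $n_e\ge\Lambda^{16}$, and *small* otherwise. For large $e$ and $|k|\le\Lambda^2\sqrt{n_e}$, Taylor expansion gives
$$\log f_e(k)=-\frac{k^2}{2n_e}+O\Big(\frac{|k|}{n_e}+\frac{|k|^3}{n_e^2}\Big)=-\frac{k^2}{2n_e}+O(\Lambda^{-2}).\tag{6.8}$$

#### 6.3.2. Comparison with a smaller table

Define a second problem, denoted by primes. Wherever $n_e>\Lambda^{22}$, replace both $n_e$ and $\lambda_e$ by $\Lambda^{22}$, and change $N^*$ and the margins accordingly. The estimates (6.7) and (6.8) also hold for this problem. It has at most $\Lambda^{23}$ rows, so it can be sampled by [14].

View the pairs $e$ as edges of a graph on the types. Choose a spanning forest that contains a spanning forest of the large edges. Integer tables with zero margins are parametrized by their values off the forest. Write $s$ for the small values and $t$ for the large ones. All small entries depend only on $s$.

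Allow $t$ to be real, and complete the square:
$$Q(s,t):=\sum_{e\text{ large}}\frac{z_e^2}{2n_e}=Q_0(s)+Q_1(t-u(s)).$$
Here $u$ is linear and $Q_1$ is positive definite. Define $Q',Q_0',Q_1',u'$ in the same way.

For fixed $s$, the minimizer of $Q$ is an electrical flow on the large edges, with sources supplied by the small ones. It is acyclic, so none of its entries exceeds $\sum_{e\text{ small}}|z_e|$ in absolute value. If the small entries satisfy (6.7), this sum is at most $\Lambda^{10}$. Evaluating $Q'$ at this minimizer then gives
$$0\le Q_0'(s)-Q_0(s)\le1/\Lambda.\tag{6.9}$$

Choose a linear map $J$ with $Q_1(Jv)=Q_1'(v)$ for all $v$, and put
$$\Phi(s,t)=\big(s,\ u(s)+J(t-u'(s))\big).$$
This map has constant Jacobian, and $Q'-Q\circ\Phi=Q_0'-Q_0$.

Let $\Omega$ be the set of $(s,t)$ for which the small entries satisfy (6.7) and $Q'\le\Lambda^3$. Write $[\,\cdot\,]$ for rounding $t$ to the nearest integer vector. Rounding changes each large entry by at most $\Lambda$, and hence changes $\sqrt Q$ and $\sqrt{Q'}$ by at most $\Lambda^{-6}$. The small factors of $f$ and $f'$ are equal. So (6.8) and (6.9) give
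$$\tfrac12f'([x])\le f([\Phi x])\le2f'([x])\qquad(x\in\Omega).$$

Now draw a table from the primed problem, and add independent uniform variables on $[-\frac12,\frac12]$ to its $t$ coordinates. Call the result $x$. Reject it if $x\notin\Omega$. Otherwise return $[\Phi x]$ with probability $f([\Phi x])/(2f'([x]))$.

With an exact primed sampler, an accepted point $\Phi x$ has density proportional to $f([\,\cdot\,])$ on $\Phi(\Omega)$. A table satisfying (6.7) has $Q\le\Lambda^3/2$, so $\Phi(\Omega)$ contains every point that rounds to it. The output therefore has the required law up to a negligible error.

For the same reason, $x\in\Omega$ except with negligible probability. Each attempt thus succeeds with probability at least $1/5$. We make at most $CL$ attempts and return $N^*$ if all fail. Each attempt costs $\mathrm{poly}(T,L)$ operations, once $O(n)$ factorials have been tabulated. ∎
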